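\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{Unique Recovery in Unlabeled Sensing Using the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{unlabeled sensing, power sums, birational morphism, algebraic dependence}

\begin{document}

\begin{abstract}
We consider the recovery of a vector $\xi^*$ of length $n$ from a tall matrix $A^*$ and the unordered entries of $A^*\xi^*$. Liang, Lu, Tsakiris and Zhi proved that for generic data the first $n+1$ power sums of these entries suffice, by showing that the associated morphism is birational. We give a short elementary proof of their theorem. It consists of differentiating one polynomial relation among the power sums with respect to a row of the matrix, and it produces a formula for the inverse morphism. The same argument works for any $n+1$ distinct power sums whose degrees have greatest common divisor one.
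\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}

Let $m>n>0$, and let $A^*$ be an $m$-by-$n$ matrix of rank $n$. In the \emph{unlabeled sensing problem}, one observes $A^*$ and a vector $y^*$ that lists the entries of $A^*\xi^*$ in an unknown order, and one wants to find $\xi^*$. Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV18} proved that every $\xi^*$ is determined by these observations when $A^*$ is generic and $m\geqslant 2n$.

Song, Choi and Shi \cite{SCS18} eliminated the unknown order by means of the power sums
\[
p_k(y)=y_1^k+\dots+y_m^k .
\]
These take the same values at $y^*$ and at $A^*\xi^*$. For every $r$, the vector $\xi^*$ therefore solves the system
\[
Q_r=\{q_1(x)=0,\dots,q_r(x)=0\},\qquad q_k(x)=p_k(A^*x)-p_k(y^*),
\]
in the unknowns $x=[x_1,\dots,x_n]^\top$. It is proved in \cite{TPC20} that the square system $Q_n$ has at most $n!$ solutions when $A^*$ is generic. The experiments in \cite{SCS18} suggested that one more equation removes all the unwanted ones.

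\begin{problem}[\cite{SCS18}]
Is $\xi^*$ the only solution of $Q_{n+1}$ when $A^*$ and $\xi^*$ are generic?
\end{problem}

\begin{example}\label{ex:1}
Take
\[
A^*=\begin{bmatrix}2&3\\1&0\\0&1\end{bmatrix},\qquad
\xi^*=\begin{bmatrix}1\\2\end{bmatrix},\qquad
y^*=\begin{bmatrix}2\\8\\1\end{bmatrix}.
\]
The zeros of $q_1=3x_1+4x_2-11$ form the line $x=[1+4t,\,2-3t]^\top$, on which
\[
q_2=2t(13t-10),\qquad q_3=18t(2t^2+7t-12).
\]
Thus $Q_2$ has an unwanted solution at $t=10/13$, while $Q_3$ has only the solution $\xi^*$.
\end{example}

Liang, Lu, Tsakiris and Zhi gave a positive answer in the following form.

\begin{theorem}[{\cite[Theorem 1]{LLTZ24}}]\label{thm:1}
Let $m>n>0$, and let $V$ be the Zariski closure of the image of
\begin{align*}
f:\CC^{m\times n}\times\CC^n&\rightarrow\CC^{m\times n}\times\CC^{n+1}\\
(A^*,\xi^*)&\mapsto\bigl(A^*,p_1(A^*\xi^*),\dots,p_{n+1}(A^*\xi^*)\bigr).
\end{align*}
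Then $f$ is a birational morphism from $\CC^{m\times n}\times\CC^n$ to $V$.
\end{theorem}

The only earlier proof known to us is outlined in \cite{LLTZ24} and given in full, in the language of fields, in \cite{LLTZ26}. Hong and Tsakiris \cite{HT25} adapt it to Toeplitz matrices. It has three stages. First, the permuted copies of a determinantal variety are used to show that all $m$ power sums together give a birational map. Second, the first $n$ power sums are shown to form a regular sequence, and hence to define a field extension of degree $n!$. Third, the Macaulay resultant of the $n+1$ equations is shown to be irreducible and of degree $n!$ in the last power sum, by specialization to the case $m=n+1$.

The proof in this paper needs none of these stages. It uses the chain rule and two textbook facts:
\begin{itemize}
\item any $N+1$ polynomials in $N$ variables over a field are algebraically dependent;
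\item a nonzero univariate polynomial of degree at most $n$ over an integral domain has at most $n$ roots in that domain.
\end{itemize}

The idea of reading off a solution from the partial derivatives of an eliminant is classical, and is often credited to Kronecker. For resultants and Chow forms, see \cite[Chapter 3]{GKZ94} and \cite[Section 4.2]{JKSS04}. There the equations have independent generic coefficients. The coefficients of $Q_{n+1}$ are tied together through the matrix, so one must show that the relevant derivatives do not all vanish. Our observation is that, for the derivatives with respect to the matrix entries, this follows from the second fact above.

\subsection*{Structure of the paper}
Section \ref{sec:proof} contains the complete proof of Theorem \ref{thm:1}, followed by its consequence for $Q_{n+1}$. In Section \ref{sec:other}, we apply the same argument to other homogeneous polynomials.

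\section{Proof of Theorem \ref{thm:1}}\label{sec:proof}

Let $A=[a_{ij}]$ be an $m$-by-$n$ matrix of variables, and let $z=[z_1,\dots,z_{n+1}]$ be further variables. We use $(A,x)$ as coordinates on the source of $f$ and $(A,z)$ as coordinates on its target. For $F\in\CC[A,z]$ we then have
\[
F\circ f=F\bigl(A,p_1(Ax),\dots,p_{n+1}(Ax)\bigr)\in\CC[A,x].
\]
We first recover $x$ up to a scalar factor, and then find that factor from $p_1$.

\subsection{The morphism $f$ determines $x$ up to a scalar}

\begin{lemma}\label{lem:1}
There are a column vector $G\in\CC[A,z]^n$ and a nonzero polynomial $\lambda\in\CC[A,x]$ such that $G\circ f=\lambda x$.
\end{lemma}

\begin{proof}
The $mn+n+1$ components of $f$ are polynomials in $mn+n$ variables. Hence there is a nonzero $R\in\CC[A,z]$ with
\begin{equation}\label{eq:relation}
R\bigl(A,p_1(Ax),\dots,p_{n+1}(Ax)\bigr)=0 .
\end{equation}
Choose such an $R$ of least total degree. Write $\ell_i=\sum_j a_{ij}x_j$ for the $i$-th entry of $Ax$, so that $\partial p_k(Ax)/\partial a_{ij}=k\,\ell_i^{k-1}x_j$. Differentiating \eqref{eq:relation} with respect to $a_{ij}$ gives
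\begin{equation}\label{eq:chain}
\frac{\partial R}{\partial a_{ij}}\circ f=-h(\ell_i)\,x_j,
\qquad\text{where}\quad
h(t)=\sum_{k=1}^{n+1}k\left(\frac{\partial R}{\partial z_k}\circ f\right)t^{k-1}\in\CC[A,x][t].
\end{equation}

A nonzero polynomial in $A$ alone cannot satisfy \eqref{eq:relation}, so $\partial R/\partial z_k\neq0$ for some $k$. This derivative has smaller degree than $R$, so $(\partial R/\partial z_k)\circ f\neq0$ by the choice of $R$. Thus $h$ is a nonzero polynomial of degree at most $n$ in $t$. Since $\ell_1,\dots,\ell_m$ are distinct elements of the domain $\CC[A,x]$ and $m>n$, there is an $i$ with $h(\ell_i)\neq0$. By \eqref{eq:chain}, we may take
\[
G=\left[\frac{\partial R}{\partial a_{i1}},\dots,\frac{\partial R}{\partial a_{in}}\right]^\top,
\qquad \lambda=-h(\ell_i).\qedhere
\]
\end{proof}

\subsection{The morphism $f$ has a rational inverse}

\begin{proof}[Proof of Theorem \ref{thm:1}]
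Take $G$ and $\lambda$ from Lemma \ref{lem:1}, and put $D=p_1(AG)\in\CC[A,z]$. As $p_1$ is linear, $D\circ f=\lambda\,p_1(Ax)\neq0$. Therefore
\begin{equation}\label{eq:inverse}
x=\frac{(z_1G)\circ f}{D\circ f}.
\end{equation}
So every $x_j$ lies in $\CC\bigl(A,p_1(Ax),\dots,p_{n+1}(Ax)\bigr)$, which is the pullback under $f$ of the function field of $V$. This field is thus all of $\CC(A,x)$, that is, $f$ is birational to $V$.
\end{proof}

\begin{remark}\label{rmk:open}
Formula \eqref{eq:inverse} provides dense open sets on which $f$ is an isomorphism. Put
\[
U_2=V\cap\{D\neq0\},\qquad U_1=f^{-1}(U_2)=\{D\circ f\neq0\},
\]
and define a morphism $\psi$ on $U_2$ by $\psi(A,z)=(A,z_1G/D)$. By \eqref{eq:inverse}, $\psi\circ f$ is the identity on $U_1$. Hence $f\circ\psi$ is the identity on $f(U_1)$, which is dense in $U_2$, and so on all of $U_2$. It follows that $U_2$ lies in the image of $f$, and that $f:U_1\to U_2$ has inverse $\psi$.
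\end{remark}

\begin{remark}
To answer the problem of \cite{SCS18}, let $(A^*,\xi^*)\in U_1$, let $y^*$ be any reordering of $A^*\xi^*$, and put $z_k^*=p_k(y^*)$. Every complex solution $\xi$ of $Q_{n+1}$ satisfies $f(A^*,\xi)=(A^*,z^*)=f(A^*,\xi^*)$. By \eqref{eq:inverse},
\[
\xi=\frac{z_1^*\,G(A^*,z^*)}{D(A^*,z^*)}=\xi^* .
\]
This also covers almost all real data, since the real zeros of the nonzero polynomial $D\circ f$ have measure zero. Moreover, the derivation of \eqref{eq:inverse} is valid over any field of characteristic zero. Over $\RR$ it gives the equality of fields in \cite[Theorem 1.2]{LLTZ26}.
\end{remark}

\begin{example}
Identity \eqref{eq:chain} holds for every $R$ satisfying \eqref{eq:relation}; minimality serves only to ensure $h\neq0$. When $m=n+1$, one such $R$ is the product of the determinants $\det(A\,|\,\sigma(y))$ over all permutations $\sigma$, rewritten in terms of $z_k=p_k(y)$. For the data of Example \ref{ex:1}, with the first row of the matrix left variable, the six factors are
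\[
u-a_{11}v-a_{12}w,\qquad \{u,v,w\}=\{1,2,8\}.
\]
At $(a_{11},a_{12})=(2,3)$ only the factor $8-a_{11}-2a_{12}$ vanishes. The gradient of $R$ with respect to the first row is therefore a nonzero multiple of $[1,2]^\top$. Scaling it to satisfy $3x_1+4x_2=11$ returns $\xi^*$.
\end{example}

\section{Recovery from other homogeneous polynomials}\label{sec:other}

Section \ref{sec:proof} makes no use of the symmetry of the power sums, and the argument extends as follows.

\begin{theorem}\label{thm:2}
Let $m>n>0$, and let $\varphi_1,\dots,\varphi_{n+1}\in\CC[y_1,\dots,y_m]$ be homogeneous of degrees $d_1,\dots,d_{n+1}$. Suppose that the Jacobian matrix $J(y)=[\partial\varphi_k/\partial y_i]$ has rank $n+1$ over $\CC(y)$, and that $\gcd(d_1,\dots,d_{n+1})=1$. Then the morphism
\[
f_\varphi:(A^*,\xi^*)\mapsto\bigl(A^*,\varphi_1(A^*\xi^*),\dots,\varphi_{n+1}(A^*\xi^*)\bigr)
\]
is birational from $\CC^{m\times n}\times\CC^n$ to the closure of its image.
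\end{theorem}

\begin{proof}
Choose a nonzero $R\in\CC[A,z]$ of least total degree with $R\circ f_\varphi=0$. As in Lemma \ref{lem:1}, the polynomials $c_k=(\partial R/\partial z_k)\circ f_\varphi$ are not all zero, and the chain rule gives
\[
\frac{\partial R}{\partial a_{ij}}\circ f_\varphi=\lambda_i x_j,
\qquad\text{where}\quad
\lambda_i=-\sum_{k=1}^{n+1}c_k\,\frac{\partial\varphi_k}{\partial y_i}(Ax).
\]
Every vector in $\CC^m$ has the form $A^*\xi^*$, so a nonzero polynomial in $y$ stays nonzero under the substitution $y=Ax$. In particular, each $\varphi_k(Ax)$ is nonzero, and $J(Ax)$ has rank $n+1$. Hence $\lambda:=\lambda_i\neq0$ for some $i$.

Let $K=\CC\bigl(A,\varphi_1(Ax),\dots,\varphi_{n+1}(Ax)\bigr)$. We have shown that $\lambda x\in K^n$, so
\[
\lambda^{d_k}=\frac{\varphi_k\bigl(A(\lambda x)\bigr)}{\varphi_k(Ax)}\in K
\qquad\text{for }k=1,\dots,n+1 .
\]
Since $1$ is an integer combination of the $d_k$, we get $\lambda\in K$. Thus $x\in K^n$ and $K=\CC(A,x)$.
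\end{proof}

\begin{remark}
The rank condition holds for $\varphi_k=p_{d_k}$ whenever the $d_k$ are distinct positive integers. Indeed, the $(n+1)!$ terms of the minor $\det[d_k\,y_i^{d_k-1}]_{i,k\leqslant n+1}$ involve distinct monomials. The condition on the degrees cannot be dropped: if $d>1$ divides every $d_k$ and $\omega^d=1$, then $(A^*,\xi^*)$ and $(A^*,\omega\xi^*)$ have the same image.
\end{remark}

\section{Conclusion}

We have reproved the theorem of \cite{LLTZ24,LLTZ26} for all $m>n>0$ by exhibiting the inverse of $f$. The unknown vector is proportional to the gradient, with respect to a row of $A$, of a relation of least degree among the power sums, and the equation $q_1=0$ fixes its scale. The relation may be very large, so we do not propose \eqref{eq:inverse} as a substitute for the algorithms in \cite{TPC20,LLTZ24}.

The argument relies on varying the entries of $A$ independently. As it stands, it covers neither the Toeplitz matrices of \cite{HT25} nor the related Conjecture 6 of Mel\'anov\'a, Sturmfels and Winter \cite{MSW21}, in which the matrix is the identity.

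\begin{thebibliography}{9}

\bibitem{GKZ94}
I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky.
\newblock \emph{Discriminants, Resultants, and Multidimensional Determinants}.
\newblock Birkh\"auser, Boston, 1994.

\bibitem{HT25}
X.~Hong and M.~C. Tsakiris.
\newblock Toeplitz unlabeled sensing: algebraic theory.
\newblock arXiv:2502.12778.

\bibitem{JKSS04}
G.~Jeronimo, T.~Krick, J.~Sabia, and M.~Sombra.
\newblock The computational complexity of the Chow form.
\newblock \emph{Foundations of Computational Mathematics}, 4(1):41--117, 2004.
\newblock Numbering as in arXiv:math/0210009.

\bibitem{LLTZ24}
H.~Liang, J.~Lu, M.~C. Tsakiris, and L.~Zhi.
\newblock Unlabeled sensing using rank-one moment matrix completion.
\newblock In \emph{International Symposium on Symbolic and Algebraic Computation}, pages 46--55, 2024.
\newblock Numbering as in arXiv:2405.16407.

\bibitem{LLTZ26}
H.~Liang, J.~Lu, M.~C. Tsakiris, and L.~Zhi.
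\newblock A field-theoretic view of unlabeled sensing.
\newblock \emph{Journal of Symbolic Computation}, article 102542, 2026.
\newblock Numbering as in arXiv:2303.01175.

\bibitem{MSW21}
H.~Mel\'anov\'a, B.~Sturmfels, and R.~Winter.
\newblock Recovery from power sums.
\newblock arXiv:2106.13981.

\bibitem{SCS18}
X.~Song, H.~Choi, and Y.~Shi.
\newblock Permuted linear model for header-free communication via symmetric polynomials.
\newblock In \emph{IEEE International Symposium on Information Theory}, pages 661--665, 2018.

\bibitem{TPC20}
M.~C. Tsakiris, L.~Peng, A.~Conca, L.~Kneip, Y.~Shi, and H.~Choi.
\newblock An algebraic-geometric approach for linear regression without correspondences.
\newblock \emph{IEEE Transactions on Information Theory}, 66(8):5130--5144, 2020.

\bibitem{UHV18}
J.~Unnikrishnan, S.~Haghighatshoar, and M.~Vetterli.
\newblock Unlabeled sensing with random linear measurements.
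\newblock \emph{IEEE Transactions on Information Theory}, 64(5):3237--3253, 2018.

\end{thebibliography}

\end{document}
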